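# Online Mixed Discrete and Continuous Optimization: Short Proofs, Counterexamples and Corrected Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Chi, Liu, Wang and Gupta state five dynamic regret bounds for a learner that chooses a set and a point of a convex body in every round. We give a short proof of two of them for the original algorithm. We show that the other three are false for the algorithms for which they are stated. We then prove those three for modified algorithms, with the same feedback, approximation factor and rates, and without strong concavity. The modified algorithm for larger sets takes bounds on the submodularity ratio and the curvature as input.

## 1 Introduction

An online learner must act before it sees the reward function. In the Online Mixed Discrete and Continuous Optimization (OMDCO) problem of Ye et al. [16], the action is a set of at most $H$ elements together with a point of a convex body. The main result of [16] is a pair of theorems: one with three parts for $H=1$, and one with two parts for $H>1$. We know of no other proof of these theorems. All references to [16] concern its arXiv version.

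For a discrete action alone, **Exp3.S** competes with a changing arm [3], and Streeter and Golovin build a set from $H$ separate bandit learners [15]. For submodular rewards, Harvey et al. exploit curvature under full information [10], and Nikolaou and Terzi obtain square-root bandit regret at the factor $1-1/e$ [12]. Fu et al. treat weakly submodular rewards, with factors that do not involve curvature [9]. Closest to our treatment of $H>1$ is the reduction of Quinn and Aggarwal from combinatorial bandits to online linear optimization [14], which builds on [13].

For a continuous action alone, projected gradient ascent tracks a moving comparator [17]. Its gradients can be estimated from one or two function values [8, 1].

The difficulty in OMDCO is that each variable changes the reward seen by the learner of the other. The analysis in [16] uses a bandit theorem with erroneous feedback, a fictitious initial round, a ground set of sequences and a linear program. We need none of these. We observe that the loss caused by the continuous variable is nonnegative, and that its weighted sum over the played actions is an ordinary gradient ascent regret. Our contributions are as follows.

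- The first two bounds, for the unchanged algorithm, follow in three steps from the standard guarantees for **Exp3.S** and gradient ascent (Theorem 1(a),(b)).
- The other three cannot be proved as stated. The algorithms of [16] can have regret $\Omega(T)$ or $\Omega(T/\ln^2T)$ there (Propositions 1 and 2).
- Modified algorithms attain these three rates (Theorems 1(c) and 2).

We prove the standard guarantees as well. The only result quoted without proof is the formula for the gradient of an average over a ball.

**Notation and terminology.** We write $[n]=\{1,\dots,n\}$ and $A+i=A\cup\{i\}$. The indicator vector of $A$ is $\mathbf 1_A$, the unit ball is $\mathbb B$, and Euclidean projection is $\Pi$. For sequences indexed by $[T]$, let
$$N(s)=1+\sum_{t<T}\mathbb I\{s_t\ne s_{t+1}\},\qquad \operatorname{len}(y)=\sum_{t<T}\|y_t-y_{t+1}\|.$$
The symbol $O(\cdot)$ hides only factors depending on the constants $C,G,D,d,r$ below.

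## 2 Problem Formulation and Preliminaries

Let $T\ge2$, $H\le n$ and $\mathcal I=\{S\subseteq[n]:|S|\le H\}$. In round $t$, an adversary who knows the earlier plays fixes $f_t:2^{[n]}\times\mathcal X\to\mathbb R_{\ge0}$. The learner then plays $(S_t,x_t)\in\mathcal I\times\mathcal X$. If $(S_t^\star,x_t^\star)$ maximizes $f_t$ over $\mathcal I\times\mathcal X$, the $\alpha$-regret is
$$R(\alpha)=\mathbb E\sum_{t=1}^T\big(\alpha f_t(S_t^\star,x_t^\star)-f_t(S_t,x_t)\big).$$

For $H=1$ we follow [16] in identifying $\mathcal I$ with $[n]$, and write $i_t,i_t^\star$. In this case, let $x_t^\star(i)$ maximize $f_t(i,\cdot)$ and put $\hat x_t=x_t^\star(i_t)$. All maximizers are selected at the start of the round, and $\mathbb E_t$ denotes expectation conditional on that moment. The variations are
$$V^S=\mathbb E\,N(S^\star),\qquad V^x=\mathbb E\operatorname{len}(x^\star),\qquad \hat V=\mathbb E\operatorname{len}(\hat x).$$

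**Assumption 1.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $r\mathbb B\subseteq\mathcal X\subseteq D\mathbb B$ with $r>0$.

**Assumption 2.** For $S\in\mathcal I$, the function $f_t(S,\cdot)$ is concave and $G$-Lipschitz with values in $[0,C]$, where $C,G>0$.

In [16] this is written for $|S|=H$. However, the algorithm there also plays smaller sets, and its analysis uses the assumption for them.

**Assumption 3** (only for $H>1$). The function $F_t=f_t(\cdot,x_t^\star)$ is nondecreasing, $F_t(\emptyset)=0$, and $f_t(S,x)\le F_t(S)$ for all $S$ and $x$.

**Feedback.** Single-point feedback reveals $f_t(S_t,x_t)$. Two-point feedback also reveals $f_t(S_t,\cdot)$ at one more point.

**The five claims.** Up to factors depending on $C,G,D,d,r,\mu$, the theorems in Sections 4.1 and 4.2 of [16] assert the bounds below. Claims I concern $R(1)$ for $H=1$. Claims II concern $R(\alpha)$ for $H>1$, with $\alpha$ as in our Section 4.2.

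| Claim | Setting | Bound |
|---|---|---|
| I(a) | single-point | $\sqrt n\,(V^S\ln(nT)+\hat V)\,T^{7/8}$ |
| I(b) | two-point | $\sqrt n\,(V^S\ln(nT)+\hat V)\,T^{3/4}$ |
| I(c) | two-point, $\mu$-strongly concave | $\sqrt n\,(V^S\ln(nT)+\hat V\ln T)\,T^{1/2}$ |
| II(a) | two-point | $\sqrt H\,V^S\ln(nT)\,T^{1/3}+n\sqrt H(1+V^x)\,T^{5/6}$ |
| II(b) | two-point, $\mu$-strongly concave | $\sqrt H\,V^S\ln(nT)\,T^{2/3}+n\sqrt H(1+V^x)\,T^{2/3}\ln T$ |

## 3 Results on Bandits and Gradient Ascent

The three lemmas of this section are standard. Their proofs are in Appendix A.

### 3.1 Multi-armed bandit

Fix $\gamma\in(0,1]$ and a bonus $b\in[0,1)$. Start from $\varpi_1^i=1$ and write $W_t=\sum_i\varpi_t^i$. **Exp3.S** draws $i_t$ from $p_t$, observes $r_t^{i_t}$, and updates by
$$p_t^i=(1-\gamma)\frac{\varpi_t^i}{W_t}+\frac\gamma n,\qquad \hat r_t^i=\frac{r_t^i\,\mathbb I\{i=i_t\}+b}{p_t^i},\qquad \varpi_{t+1}^i=\varpi_t^ie^{\gamma\hat r_t^i/n}+\frac{eW_t}{nT}.$$
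The usual algorithm has $b=0$. The bonus comes from **Exp3.P** [3] and is used only in Theorem 1(c).

**Lemma 1** (after [3]). *If $r_t\in[0,1-b]^n$ and $j_t\in[n]$ are fixed before $i_t$ is drawn, then*
$$\mathbb E\sum_t\Big(r_t^{j_t}+\frac b{p_t^{j_t}}-r_t^{i_t}\Big)\le\frac n\gamma\big(\mathbb EN(j)\ln(nT)+e\big)+(e-1)\gamma T+enbT.$$

### 3.2 Gradient ascent with partial information

**Lemma 2** (after [17]). *Let $K\subseteq D\mathbb B$ be closed and convex, let $z_1\in K$, and let $z_{t+1}=\Pi_K(z_t+\eta v_t)$ with $\eta>0$. For all $y_1,\dots,y_T\in K$,*
$$\sum_t\langle v_t,y_t-z_t\rangle\le\frac{2D^2+D\operatorname{len}(y)}\eta+\frac\eta2\sum_t\|v_t\|^2.$$
*If $z_1=0$, the term $2D^2$ can be replaced by $D^2/2$.*

Fix $\xi\in(0,1)$, and set $\delta=r\xi$ and $\mathcal Z=(1-\xi)\mathcal X$. By convexity, $\mathcal Z+\delta\mathbb B\subseteq\mathcal X$. Let $h:\mathcal X\to[0,C]$ be concave and $G$-Lipschitz, and let $u$ be a uniformly random unit vector. According to the feedback, the *gradient estimate* for $h$ at $z\in\mathcal Z$ is
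$$g=\frac d\delta h(z+\delta u)\,u\qquad\text{or}\qquad g=\frac d{2\delta}\big(h(z+\delta u)-h(z-\delta u)\big)u.$$
Thus $\|g\|\le L$, where $L=dC/\delta$ or $L=dG$, respectively.

**Lemma 3** (after [8, 1]). *For every $y\in\mathcal X$,*
$$h(y)-\mathbb Eh(z+\delta u)\le\langle\mathbb Eg,(1-\xi)y-z\rangle+(C+Gr)\xi.$$

A *gradient step of weight $\omega_t\ge0$* plays $(S_t,x_t)$ with $x_t=z_t+\delta u_t$, for a fresh direction $u_t$. It forms the estimate $g_t$ for $f_t(S_t,\cdot)$ and sets $z_{t+1}=\Pi_{\mathcal Z}(z_t+\eta\omega_tg_t)$.

Suppose that $S_t$, $\omega_t$ and $y_t\in\mathcal X$ are fixed before $u_t$ is drawn. Multiplying Lemma 3 by $\omega_t$, summing, and applying Lemma 2 gives
$$\mathbb E\sum_t\omega_t\big(f_t(S_t,y_t)-f_t(S_t,x_t)\big)\le\frac{2D^2+D\,\mathbb E\operatorname{len}(y)}\eta+\mathbb E\sum_t\Big(\frac{\eta L^2}2\omega_t^2+(C+Gr)\xi\omega_t\Big).\tag{1}$$

## 4 Algorithm Design and Regret Analysis

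We treat $H=1$ first and then $H>1$. The proofs are in Appendix B.

### 4.1 OMDCO with $H=1$

> **Algorithm 1** (Algorithm 3 of [16]). Start from any $z_1\in\mathcal Z$. In round $t$:
> 1. Draw $i_t$ from **Exp3.S** with $b=0$.
> 2. Take a gradient step of weight $1$.
> 3. Give **Exp3.S** the reward $f_t(i_t,x_t)/C$.

For the square-root rate, we give each arm its own iterate and let the bonus pay for its variance. This kind of cancellation is known from work on combining bandit algorithms [2, 11].

> **Algorithm 2.** Start from any $z_1^1,\dots,z_1^n\in\mathcal Z$. In round $t$:
> 1. Draw $i_t$ from **Exp3.S** with bonus $b$.
> 2. Take a gradient step of weight $1/p_t^{i_t}$ from $z_t^{i_t}$, leaving the other iterates unchanged.
> 3. Give **Exp3.S** the reward $f_t(i_t,x_t)/(2C)$.

**Theorem 1.** *Let $H=1$ and let Assumptions 1 and 2 hold.*

*(a) Run Algorithm 1 with single-point feedback, $\eta=T^{-3/4}$, $\xi=T^{-1/4}$ and $\gamma=\min\{1,\sqrt{n\xi}\}$. Then*
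$$R(1)\le C\sqrt n\,\big(V^S\ln(nT)+e\big)T^{1-\vartheta}+\sqrt n\,\big(eC+Q+D\hat V\big)T^{\vartheta},\tag{2}$$
*where $\vartheta=7/8$ and $Q=2D^2+d^2C^2/(2r^2)+Gr$.*

*(b) Run Algorithm 1 with two-point feedback, $\eta=\xi=T^{-1/2}$ and $\gamma=\min\{1,\sqrt{n\xi}\}$. Then (2) holds with $\vartheta=3/4$ and $Q=2D^2+d^2G^2/2+Gr$.*

*(c) Run Algorithm 2 with two-point feedback, $\gamma=\min\{1,\sqrt{n/T}\}$, $b=1/(2\sqrt{nT})$, $\eta=4Cb/(dG)^2$ and $\xi=T^{-1/2}$. Then*
$$R(1)=O\Big(\sqrt{nT}\,\big(V^S\ln(nT)+\min\{\hat V,V^x\}\big)\Big).$$

• **Comparison of constants.** The bounds printed in [16] for I(a) and I(b) are $\sqrt n\,[C(V^S\ln(nT)+3e-3)+P+D\hat V]\,T^\vartheta$, where, respectively,
$$P=\tfrac{d^2(D^2+C^2)r^2+D^2}2+3Gr+\tfrac{GD}r,\qquad P=\tfrac{d^2(D^2+G^2)+D^2}2+3Gr+\tfrac{GD}r.$$
Since $eT^{1-2\vartheta}\le2e-3$, inequality (2) implies them whenever $Q\le P$. For (b), this holds if $d\ge2$. It also holds if $z_1=0$, in which case $2D^2$ becomes $D^2/2$. For (a), the same is true when $r\ge1$. In the remaining cases we claim only the constant $Q$. The factor $r^2$ in the first $P$ is a slip, since substituting $\delta=rT^{-1/4}$ into $\delta^{-2}$ produces $r^{-2}$.

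• **The factor $\hat V$.** Part (c) gives the rate of I(c) without strong concavity. It also allows $\hat V$, which follows the learner's random choices, to be replaced by the variation $V^x$ of the optimum.

### 4.2 OMDCO with $H>1$

**Definition 1.** Let $\kappa\in(0,1]$ and $c\in[0,1]$. A set function $F$ has *submodularity ratio at least $\kappa$* and *curvature at most $c$* if, respectively,
$$\sum_{i\in B\setminus A}\big(F(A+i)-F(A)\big)\ge\kappa\big(F(A\cup B)-F(A)\big)\quad\text{for all }A,B,$$
$$F(B+i)-F(B)\ge(1-c)\big(F(A+i)-F(A)\big)\quad\text{for all }A\subseteq B,\ i\notin B.$$

Put $\psi(\tau)=\kappa\int_0^\tau e^{-c\kappa s}\,ds$ and $\alpha=\psi(1)$. Thus $\alpha=(1-e^{-c\kappa})/c$, read as $\kappa$ when $c=0$. This is the factor in Claims II, and it is the offline greedy guarantee of [6, 4].

The algorithm of [16] misses this factor because its $H$ learners can select the same element. We instead keep a single vector in
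$$\mathcal P=\Big\{\pi\in[0,1]^n:\sum_i\pi_i=H\Big\}$$
and sample without replacement.

**Sampling a set.** Fix $\pi\in\mathcal P$. For $|A|<H$, let $k_A=\sum_{i\notin A}\pi_i$ and $\tau_A=(H-|A|)/k_A\in(0,1]$. For $|A|=H$, let $\tau_A=0$. Put $a_A=\psi(\tau_A)$.

Starting from $A_0=\emptyset$, form $A_{l+1}=A_l+s_{l+1}$ for $l<H$, where
$$\Pr[s_{l+1}=i\mid s_1,\dots,s_l]\ \propto\ \frac{\pi_i}{a_{A_l}-a_{A_l+i}},\qquad i\notin A_l.\tag{3}$$
The denominators are nonnegative by (6) below. If one vanishes, select such an $i$. For $c=0$, this is Brewer's survey sampling method [5].

**Sampling a probe.** Given $s_1,\dots,s_H$, draw $J\in\{0,\dots,H-1\}$ with $\Pr[J=l]=(a_{A_l}-a_{A_{l+1}})/\alpha$. Draw $i\in[n]$ uniformly, and set
$$(B,\chi)=\begin{cases}(A_J,\ \alpha/\kappa)&\text{if }i\notin A_J,\\ (A_{j-1},\ \alpha(1-c))&\text{if }i=s_j\text{ with }j\le J.\end{cases}$$
The *probe* $(U,w)$ is $(B+i,\ \chi\mathbf 1_{\{i\}})$ or $(B,\ -\chi\mathbf 1_{\{i\}})$, each with probability $1/2$. Note that $U\in\mathcal I$ and $0\le\chi\le1$.

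**Lemma 4.** *Let $F$ be nondecreasing with $F(\emptyset)=0$, submodularity ratio at least $\kappa$ and curvature at most $c$. For every $\Omega\subseteq[n]$,*
$$\alpha F(\Omega)-\mathbb EF(A_H)\le2n\,\mathbb E\big[F(U)\langle w,\mathbf 1_\Omega-\pi\rangle\big].$$

In the terminology of [14], this is a feasible linearization. The use of unequal weights for the levels is in the spirit of non-oblivious local search [7].

> **Algorithm 3.** Start from any $\pi_1\in\mathcal P$ and $z_1\in\mathcal Z$. In round $t$:
> 1. Sample $A_H$ and $(U,w)$ from $\pi_t$.
> 2. Independently, with probability $\rho$, *explore*: set $(S_t,w_t,\omega_t)=(U,w,2n/\rho)$. Otherwise set $(S_t,w_t,\omega_t)=(A_H,0,1)$.
> 3. Take a two-point gradient step of weight $\omega_t$.
> 4. Set $\pi_{t+1}=\Pi_{\mathcal P}\big(\pi_t+\theta\,\omega_tf_t(S_t,x_t)\,w_t\big)$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let every $F_t$ have submodularity ratio at least $\kappa$ and curvature at most $c$. For $\varepsilon\in(0,1)$, run Algorithm 3 with $\rho=\min\{1,n\varepsilon\}$, $\xi=\varepsilon$, $\eta=\varepsilon^2$ and $\theta=\sqrt H\varepsilon^2/C$. Then*
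$$R(\alpha)\le\frac{2C\sqrt H\,V^S+2D^2+DV^x}{\varepsilon^2}+\big(2C\sqrt H+4C+3Gr+3d^2G^2\big)\,n\varepsilon T.$$
*In particular:*

*(a) the choice $\varepsilon=T^{-1/6}$ gives $R(\alpha)=O\big((\sqrt H\,V^S+V^x)\,T^{1/3}+n\sqrt H\,T^{5/6}\big)$;*

*(b) the choice $\varepsilon=T^{-1/3}$ gives $R(\alpha)=O\big((\sqrt H\,V^S+V^x+n\sqrt H)\,T^{2/3}\big)$.*

• **Comparison to existing work.** These bounds match or improve II(a) and II(b) in each of $n,H,T,V^S,V^x$. They contain no logarithms and do not use strong concavity. In one respect we ask for more than [16]: Algorithm 3 must be given $\kappa$ and $c$. We do not prove the same guarantee when these bounds are unknown.

## 5 Counterexamples

The following results, proved in Appendix C, show that the original algorithms had to be changed. In both, the rewards are modular, so $\alpha=1$. All constants and variations are bounded independently of $T$.

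**Proposition 1.** *Claims I(c) and II(b) fail for the algorithms of [16]. With their step size $\eta_t=1/(\mu t)$, for every even $T\ge6$ there are strongly concave instances with one change of reward function and $R(1)\ge T/100$.*

The faulty step in [16] is in the strongly concave tracking bound, where the coefficient $1/\eta_t=\mu t$ of the comparator's movement is treated as $\mu/t$.

**Proposition 2.** *Claim II(a) fails for Algorithm 4 of [16]. If $n=H=C=2$ and $f_t(S,x)=|S|$, then $R(1)=\Omega(T/\ln^2T)$ for every choice of its parameters.*

Here the faulty step is the assertion that curvature survives the passage to a ground set of sequences. Two different sequences can name the same element in a round, and the second then gains nothing in that round.

**Remark 1.** No algorithm attains the printed constants of I(c), in which $\hat V$ is multiplied by $\mu$. Take $n=1$, $\mathcal X=[-1,1]$ and $f_t(1,x)=2+\sigma_tx-x^2/(2T)$, with independent uniform signs $\sigma_t$. Any learner earns at most $2$ per round in expectation, while the optimum is $3-1/(2T)$. Yet $\mu=1/T$ and $\mu\hat V\le2$, so the printed bound is $O(\sqrt T\ln T)$.

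## 6 Conclusion

All five rates stated in [16] are attainable. Two hold for the original algorithm and follow directly from standard regret bounds. The other three hold after a change of algorithm, and they need only concavity. We leave open whether Theorem 2 holds without knowledge of $\kappa$ and $c$.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Put $\beta=\gamma/n$, so that $\beta\hat r_t^i\in[0,1]$. Since $e^s\le1+s+(e-2)s^2$ on $[0,1]$,
$$\ln W_{T+1}\le\ln n+e+\beta\sum_{t,i}\frac{\varpi_t^i}{W_t}\big(\hat r_t^i+(e-2)\beta(\hat r_t^i)^2\big).$$
For all $j,j'$ we have $\varpi_{t+1}^j\ge\varpi_t^je^{\beta\hat r_t^j}$ and $\varpi_{t+1}^{j'}\ge\varpi_t^je^{\beta\hat r_t^j}/(nT)$. Following the sequence $j_t$ therefore gives
$$\ln W_{T+1}\ge\beta\sum_t\hat r_t^{j_t}-(N(j)-1)\ln(nT).$$
Combine the two bounds and use $(1-\gamma)\varpi_t^i/W_t\le p_t^i$:
$$(1-\gamma)\sum_t\hat r_t^{j_t}\le\frac{N(j)\ln(nT)+e}\beta+\sum_t\Big(r_t^{i_t}+nb+(e-2)\beta\sum_ip_t^i(\hat r_t^i)^2\Big).$$
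Over the draw of $i_t$, the mean of $\hat r_t^i$ is $r_t^i+b/p_t^i$. Both this mean and the mean of $p_t^i(\hat r_t^i)^2$ are at most $1+b/\beta$. Hence $\gamma\hat r_t^{j_t}$ and the quadratic term together contribute at most $(e-1)(\gamma+nb)$ per round in expectation. The lemma follows. ∎

### A.2 Proof of Lemma 2

Let $\phi(z,y)=\|z\|^2-2\langle z,y\rangle$. On $K\times K$, this function takes values in $[-D^2,3D^2]$ and is $2D$-Lipschitz in $y$. Projection does not increase the distance to $y_t$, so
$$2\eta\langle v_t,y_t-z_t\rangle\le\phi(z_t,y_t)-\phi(z_{t+1},y_t)+\eta^2\|v_t\|^2.$$
The $\phi$-terms sum to at most $\phi(z_1,y_1)+D^2+2D\operatorname{len}(y)$. Finally, $\phi(z_1,y_1)$ is at most $3D^2$, and it vanishes if $z_1=0$. ∎

### A.3 Proof of Lemma 3

Extend $h$ to a Lipschitz function on $\mathbb R^d$, and let $\bar h(z)=\mathbb Eh(z+\delta v)$ with $v$ uniform in $\mathbb B$. By [8, Lemma 2.1], an instance of the divergence theorem,
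$$\nabla\bar h(z)=\frac d\delta\,\mathbb E[h(z+\delta u)u].$$
By the symmetry of $u$, both estimates have this mean. Since $\bar h$ is concave on $\mathcal Z$,
$$\langle\mathbb Eg,(1-\xi)y-z\rangle\ge\bar h((1-\xi)y)-\bar h(z).$$
Concavity and $h\ge0$ give $h((1-\xi)y+\xi rv)\ge(1-\xi)h(y)$, so $\bar h((1-\xi)y)\ge h(y)-C\xi$. Coupling $u=v/\|v\|$ gives $\bar h(z)\le\mathbb Eh(z+\delta u)+G\delta$. ∎

## B Proofs in Section 4

If $\gamma=1$ in Theorem 1 or $\rho=1$ in Theorem 2, the claim follows from the trivial bound $CT$ on the regret. We exclude these cases below.

### B.1 Proof of Theorem 1

*Proof of (a) and (b).* Let $\Delta_t(i)=\max_xf_t(i,x)-f_t(i,x_t)\ge0$. Then
$$R(1)=\mathbb E\sum_t\big(f_t(i_t^\star,x_t)-f_t(i_t,x_t)\big)+\mathbb E\sum_t\Delta_t(i_t^\star).$$
Given the past, $i_t$ and $x_t$ are independent, so either may be regarded as drawn first.

1. The first sum is the regret of **Exp3.S** on the rewards $f_t(\cdot,x_t)$, and the played reward is observed without error. Lemma 1 bounds it.
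2. Every arm has probability at least $\gamma/n$, so $\mathbb E\Delta_t(i_t^\star)\le(n/\gamma)\,\mathbb E\Delta_t(i_t)$.
3. Inequality (1), with $\omega_t=1$ and $y_t=\hat x_t$, bounds $\mathbb E\sum_t\Delta_t(i_t)$.

Together these give
$$R(1)\le\frac{Cn}\gamma\big(V^S\ln(nT)+e\big)+(e-1)C\gamma T+\frac n\gamma\Big(\frac{2D^2+D\hat V}\eta+\frac{\eta L^2T}2+(C+Gr)\xi T\Big).$$
For both parameter choices, the last bracket equals $(C+Q+D\hat V)\xi T$. Substituting $\gamma=\sqrt{n\xi}$ gives (2).

*Proof of (c).* Write $j_t=i_t^\star$ and $x_t^i=z_t^i+\delta u_t$. Let $g_t^i$ be the gradient estimate for $f_t(i,\cdot)$ at $z_t^i$. The iterate $z^i$ performs projected ascent along $v_t^i=\mathbb I\{i_t=i\}g_t^i/p_t^i$, and
$$\mathbb E_tv_t^i=\mathbb E_tg_t^i,\qquad \frac\eta2\,\mathbb E_t\|v_t^i\|^2\le\frac{2Cb}{p_t^i}.$$
Let $y_t\in\mathcal X$ be fixed at the start of round $t$. Apply Lemma 2 to $z^j$ on each maximal interval on which $j_t=j$. Adding these inequalities, taking expectations and using Lemma 3 yields
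$$\mathbb E\sum_t\Big(f_t(j_t,y_t)-f_t(j_t,x_t^{j_t})-\frac{2Cb}{p_t^{j_t}}\Big)\le\frac{2D^2V^S+D\,\mathbb E\operatorname{len}(y)}\eta+(C+Gr)\sqrt T.$$
Add $2C$ times Lemma 1 for the rewards $r_t^i=f_t(i,x_t^i)/(2C)\le\frac12\le1-b$. The bonus terms cancel, leaving
$$\mathbb E\sum_t\big(f_t(j_t,y_t)-f_t(i_t,x_t)\big)\le O\Big(\sqrt{nT}\,\big(V^S\ln(nT)+\mathbb E\operatorname{len}(y)\big)\Big).\tag{4}$$
Taking $y_t=x_t^\star$ gives the bound with $V^x$.

For the bound with $\hat V$, take $y_t=\hat x_{t-1}$, where $\hat x_0=0$. Then $\mathbb E\operatorname{len}(y)\le D+\hat V$. Since $p_t^{j_t}\ge1/\sqrt{nT}$,
$$f_t(j_t,x_t^\star)-f_t(j_t,y_t)\le G\|x_t^\star(j_t)-\hat x_{t-1}\|\le G\sqrt{nT}\;\mathbb E_t\|\hat x_t-\hat x_{t-1}\|.$$
So $R(1)$ exceeds the left side of (4) by at most $G\sqrt{nT}(D+\hat V)$. ∎

### B.2 Proof of Lemma 4

Write $a_l=a_{A_l}$, $m_l=F(A_l)-F(A_{l-1})\ge0$ and $c_i=c+(1-c)\pi_i$. Put
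$$\Gamma_l=F(\Omega)-\sum_{j\le l}c_{s_j}m_j.$$
We follow the potential $M_l=F(A_l)+a_l\Gamma_l$, which runs from $M_0=\alpha F(\Omega)$ to $M_H=F(A_H)$.

For $l<H$, define $v_l\in\mathbb R^n$ by
$$v_l(i)=\frac{F(A_l+i)-F(A_l)}\kappa\quad(i\notin A_l),\qquad v_l(s_j)=(1-c)m_j\quad(j\le l).$$
As in the offline greedy analysis [6, 4], the two parts of Definition 1 give
$$\sum_{i\in\Omega\setminus A_l}v_l(i)\ge F(\Omega\cup A_l)-F(A_l)\ge F(\Omega)-F(A_l)+(1-c)\sum_{j\le l,\ s_j\notin\Omega}m_j.$$
Adding the coordinates in $\Omega\cap A_l$ shows that $\langle v_l,\mathbf 1_\Omega\rangle\ge F(\Omega)-cF(A_l)$. Hence
$$\langle v_l,\mathbf 1_\Omega-\pi\rangle\ge\Gamma_l-\sum_{i\notin A_l}\pi_iv_l(i).\tag{5}$$

Next let $|A|<H$ and $i\notin A$. The identity $\tau_{A+i}(k_A-\pi_i)=\tau_Ak_A-1$ rearranges to
$$k_A(\tau_A-\tau_{A+i})=1-\pi_i\tau_{A+i}\ge0.$$
The function $\psi$ is increasing and concave, with $\psi'=\kappa(1-c\psi)$ and $\psi(\tau)\le\tau$. Since also $a_{A+i}^2\le a_{A+i}$, we obtain
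$$0\le k_A(a_A-a_{A+i})\le\kappa(1-ca_{A+i})(1-\pi_ia_{A+i})\le\kappa(1-c_ia_{A+i}).\tag{6}$$
It follows that
$$\begin{aligned}M_l-M_{l+1}&=(a_l-a_{l+1})\Gamma_l-(1-c_{s_{l+1}}a_{l+1})m_{l+1}\\&\le(a_l-a_{l+1})\big(\Gamma_l-k_{A_l}v_l(s_{l+1})\big).\end{aligned}$$

Condition on $s_1,\dots,s_l$, and let $\lambda$ be the mean of $a_l-a_{l+1}$. By (3),
$$\Pr[s_{l+1}=i]\,(a_l-a_{A_l+i})=\lambda\pi_i/k_{A_l}\qquad(i\notin A_l).$$
If a denominator in (3) vanishes, this still holds, with both sides zero. Thus the conditional mean of $M_l-M_{l+1}$ is at most $\lambda$ times the right side of (5). Summing over $l$,
$$\alpha F(\Omega)-\mathbb EF(A_H)\le\mathbb E\sum_{l<H}(a_l-a_{l+1})\langle v_l,\mathbf 1_\Omega-\pi\rangle=\alpha\,\mathbb E\langle v_J,\mathbf 1_\Omega-\pi\rangle.$$
By the definition of the probe, $\alpha\,\mathbb Ev_J=2n\,\mathbb E[F(U)w]$. ∎

### B.3 Proof of Theorem 2

Pad $S_t^\star$ with its smallest missing elements to a set $\Omega_t$ of size $H$. Then $F_t(\Omega_t)\ge F_t(S_t^\star)$ and $N(\Omega)\le N(S^\star)$. Let $\Delta_t=F_t(S_t)-f_t(S_t,x_t)$, which is nonnegative by Assumption 3.

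Discarding the reward of the exploring rounds gives
$$\mathbb E_tf_t(S_t,x_t)\ge\mathbb E_tF_t(A_H)-\rho C-\mathbb E_t[\omega_t\Delta_t\,\mathbb I\{\text{not explore}\}].$$
Put $v_t=\omega_tf_t(S_t,x_t)w_t$. Lemma 4 and $|\langle w_t,\mathbf 1_{\Omega_t}-\pi_t\rangle|\le1$ give
$$\begin{aligned}\alpha F_t(\Omega_t)-\mathbb E_tF_t(A_H)&\le\mathbb E_t\big[\omega_tF_t(S_t)\langle w_t,\mathbf 1_{\Omega_t}-\pi_t\rangle\big]\\&\le\mathbb E_t\langle v_t,\mathbf 1_{\Omega_t}-\pi_t\rangle+\mathbb E_t[\omega_t\Delta_t\,\mathbb I\{\text{explore}\}].\end{aligned}$$
Therefore
$$R(\alpha)\le\rho CT+\mathbb E\sum_t\langle v_t,\mathbf 1_{\Omega_t}-\pi_t\rangle+\mathbb E\sum_t\omega_t\Delta_t.$$

For the first sum, apply Lemma 2 on $\mathcal P\subseteq\sqrt H\,\mathbb B$. Each change of $\Omega_t$ moves $\mathbf 1_{\Omega_t}$ by at most $\sqrt{2H}$, and $\mathbb E\|v_t\|^2\le4n^2C^2/\rho$. For the second sum, apply (1) with $y_t=x_t^\star$, using $\mathbb E\omega_t\le3n$ and $\mathbb E\omega_t^2\le5n^2/\rho$. We obtain
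$$R(\alpha)\le\rho CT+\frac{2HV^S}\theta+\frac{2\theta n^2C^2T}\rho+\frac{2D^2+DV^x}\eta+\frac{5\eta n^2d^2G^2T}{2\rho}+3n(C+Gr)\xi T.$$
Substituting the parameters proves the theorem. ∎

## C Proofs in Section 5

### C.1 Proof of Proposition 1

Take $\mathcal X=[-1,1]$, with $n=H=1$ for I(c) and $n=H=2$ for II(b). Let $y_t=-1$ for $t\le T/2$ and $y_t=1$ afterwards, and set
$$f_t(S,x)=|S|\Big(2-\tfrac12(x-y_t)^2\Big).$$
The assumptions hold with $\mu=1$ for every nonempty set, and the algorithms of [16] play only nonempty sets. (For $H>1$, Assumption 3 forces $f_t(\emptyset,\cdot)=0$, so strong concavity can only be meant for nonempty sets. For $H=1$, one may put $f_t(\emptyset,x)=(1-x^2)/2$.)

Both algorithms take gradient steps of weight $1$ with $\eta_t=1/t$. Here the two-point estimate is exactly $|S_t|(y_t-z_t)$. Start from $z_1=-(1-\xi)$. The iterate stays there through round $T/2+1$.

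From then on, $1-z_{t+1}\ge(1-2/t)(1-z_t)$. So for $T/2<t\le T$,
$$1-z_t\ge\prod_{s=T/2+1}^T\Big(1-\frac2s\Big)=\frac{T-2}{4(T-1)}\ge\frac15.$$
Each of these $T/2$ rounds has expected regret at least $\frac12\mathbb E(1-x_t)^2\ge\frac1{50}$. No round has negative regret. ∎

### C.2 Proof of Proposition 2

On this instance, Algorithm 4 of [16] chooses its set as follows. Two copies of **Exp3.S** independently propose $s^1$ and $s^2$. With probability $1-\tilde\rho$, it plays $\{s^1,s^2\}$. Otherwise it draws $l,i\in\{1,2\}$ uniformly, and plays $\{i\}$ if $l=1$ and $\{s^1,i\}$ if $l=2$. In that case, copy $l$ receives the reward divided by $C$ if $i=s^l$. All other feedback is zero.

We show that the first copy is often undecided. Let $Y_t=\ln(\varpi_t^1/\varpi_t^2)$ for that copy. Its multiplicative update adds to $Y_t$ a variable $\zeta_t$. This equals $\gamma/(4p_t^1)$ with probability $\tilde\rho p_t^1/4$, equals $-\gamma/(4p_t^2)$ with probability $\tilde\rho p_t^2/4$, and is zero otherwise. With $\nu=\tilde\rho\gamma^2/64$,
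$$|\zeta_t|\le\tfrac12,\qquad\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\zeta_t^2=\nu\big(1/p_t^1+1/p_t^2\big)\ge4\nu.$$
Adding $eW_t/(2T)$ to both weights ensures that $|Y_{t+1}|\le|Y_t+\zeta_t|$ and $|Y_{t+1}|\le\ln(2T+1)$.

Let $\varphi(y)=\ln(1+y^2)$ and $\Lambda=1+(1+\ln(2T+1))^2$. We have $\varphi''\le2$ everywhere, and $\varphi''(y)\le-1/(1+y^2)$ for $|y|\ge2$. If $|Y_t|\le3$, both probabilities $p_t^i$ are at least $1/22$. Taylor's theorem now gives
$$\mathbb E_t\varphi(Y_{t+1})-\varphi(Y_t)\le\begin{cases}44\nu&\text{if }|Y_t|\le3,\\-2\nu/\Lambda&\text{otherwise.}\end{cases}$$

Let $T_0$ be the expected number of rounds with $|Y_t|\le3$. Since $\varphi\ge0$ and $\varphi(Y_1)=0$, summing gives $44T_0\ge2(T-T_0)/\Lambda$. Hence $T_0\ge T/(22\Lambda+1)$.

In each such round, $s^1=s^2$ with probability at least $1/22$. Given this event, the played set is a singleton with probability at least $3/4$, which costs one unit of regret. Thus $R(1)\ge T_0/30=\Omega(T/\ln^2T)$. ∎
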